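# Spurious Controllability in the Approximation of Fractional Order Conflict-Controlled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gomoyunov approximated a conflict-controlled Caputo system of order $\alpha\in(0,1)$ by a time-delay system built from Grünwald–Letnikov differences with step $h$. We determine which points this approximating system can reach when the control enters as $G(x)u$, $\|u\|\le r$. Let $E$ be the least affine subspace through the initial point to which the columns of $G$ are tangent. If there is no drift, $G$ is analytic and the horizon exceeds $h\dim E$, then controls of arbitrary size reach exactly $E$, and for each $r>0$ a neighborhood of the initial point in $E$ is reached. For locally Lipschitz $G$, the subspace $E$ is exhausted as $h\to0$. If $G$ has no proper invariant affine subspace, then, for small $h$ and large $r$, any point can be approached despite drift and disturbances. In contrast, a driftless Caputo system cannot raise a convex first integral above its initial value. For a smooth driftless system with a coercive nondegenerate integral of this kind and $r\ge1$, the approximation violates this constraint by an amount of exact order $r^2h^\alpha$ as $r^2h^\alpha\to0$.

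**Keywords:** Caputo derivative, fractional order difference, time-delay system, reachable set, controllability, disturbances.

## 1 Introduction

This paper concerns the approximation of fractional order systems by time-delay systems introduced by Gomoyunov [1]. One rewrites a Caputo equation in terms of $y=I^{1-\alpha}(x-x_0)$ and replaces $D^{1-\alpha}y$ with a Grünwald–Letnikov (G.-L.) difference quotient of step $h$. For fixed compact control sets, the two systems can be kept close by mutual aiming [1], and the values of the approximating games converge [3]. The construction is meant to transfer results from time-delay systems to fractional ones. We ask whether controllability can be transferred and, more precisely, what the approximating system can reach.

The proofs in [1] use an inequality for convex Lyapunov functions [2]. This inequality is also an obstruction to controllability, since it confines motions to convex sets however large the controls are. We show that the approximating system retains only affine obstructions.

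In the first part of the paper, the control enters as $G(x)u$, where $G$ is locally Lipschitz with linear growth. Let $E$ be the least invariant affine subspace through $x_0$. Without drift, the reachable sets of the approximating system at time $T$ exhaust $E$ as $h\to0$. For analytic $G$, the reachable set equals $E$ as soon as $T>h\dim E$, and local controllability in $E$ holds under any bound on the control (Theorem 1). If no proper affine subspace is invariant, then sufficiently large controls bring the approximating system near any target, regardless of drift and disturbances. This holds for all small $h$, and for all $h<T/n$ in the analytic case (Theorem 2). As a consequence, the limits $h\to0$ and $r\to\infty$ of the game values need not commute.

In the second part, we find the size of the controls at which the effect appears. For smooth driftless systems with a coercive nondegenerate convex first integral, the convex constraint survives the limit $h\to0$ exactly when $r=o(h^{-\alpha/2})$ (Theorem 3).

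The closest work on time-delay systems known to us is that of Califano, Li and Moog [4–6]. They characterize accessibility by rank conditions, and the fact that a delay can make a driftless single-input system accessible is known from their work. Our results identify the whole reachable set, give a number of steps that depends only on the dimension, and allow disturbances. Three classical ideas are used: the method of steps [7], induction on the dimension of a reachable manifold in the manner of Krener [8], and averaging of oscillating inputs [9].

Sect. 2 collects preliminaries, and Sect. 3 describes the two systems. An auxiliary system without delays is studied in Sect. 4. It is applied to reachable sets in Sect. 5 and to guidance under disturbances in Sect. 6. The critical size of the controls is found in Sect. 8. Sects. 7 and 9 contain examples, and Sect. 10 concludes.

## 2 Preliminaries

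### 2.1 Notations

We fix $\alpha\in(0,1)$, $T>0$ and $n,m\in\mathbb N$. The Euclidean norm and scalar product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $B(r)$ is the closed ball of radius $r$ about the origin. The norm of $L^\infty$ is $\|\cdot\|_\infty$, and $[\tau]$ is the integer part of $\tau$. "Analytic" means real-analytic on the whole space.

### 2.2 Fractional Order Integrals and Differences

Put $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ and $(I^\alpha w)(t)=\int_0^tk(t-\tau)w(\tau)\,d\tau$. For $w\in L^\infty$, the equation ${}^CD^\alpha x=w$ with $x(0)=x_0$ is understood as $x=x_0+I^\alpha w$. We use the integrated form of Lemma 3.1 in the arXiv version of [2].

**Proposition 1** (see [2]). *Let $\phi:\mathbb R^n\to\mathbb R$ be convex with a locally Lipschitz gradient, $w\in L^\infty$ and $x=x_0+I^\alpha w$. Then*
$$\phi(x(t))\le\phi(x_0)+\big(I^\alpha\langle\nabla\phi(x),w\rangle\big)(t),\qquad t\in[0,T].$$

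Let $c_j=(-1)^j\binom{1-\alpha}{j}$. For a function $y$ extended by zero to $t<0$, the fractional difference is $(\Delta_h^{1-\alpha}y)(t)=\sum_{j\ge0}c_jy(t-jh)$ (see [10, §20]). The coefficients satisfy
$$c_0=1,\qquad c_j<0\ \ (j\ge1),\qquad \sum_{j\ge1}c_j=-1,\qquad \sum_{i=0}^jc_i=\frac{\Gamma(j+\alpha)}{\Gamma(\alpha)\,j!}.\tag{1}$$
Define
$$k_h(t)=h^{\alpha-1}\sum_{j=0}^{[t/h]}c_j,\qquad (I_h^\alpha w)(t)=\int_0^tk_h(t-\tau)w(\tau)\,d\tau .$$
If $y(t)=\int_0^tw(\tau)\,d\tau$, then interchanging the sum and the integral gives $h^{\alpha-1}\Delta_h^{1-\alpha}y=I_h^\alpha w$.

**Proposition 2.** *There is $C_\alpha>0$ such that, for all $h>0$, $w\in L^\infty$ and $t,\tau\in[0,T]$,*
$$\|I_h^\alpha w-I^\alpha w\|_\infty\le C_\alpha h^\alpha\|w\|_\infty,\tag{2}$$
$$\|(I_h^\alpha w)(t)-(I_h^\alpha w)(\tau)\|\le2h^{\alpha-1}|t-\tau|\,\|w\|_\infty,\tag{3}$$
$$\|I_h^\alpha w\|_\infty\le2h^{\alpha-1}\max_{t\in[0,T]}\Big\|\int_0^tw(\tau)\,d\tau\Big\|.\tag{4}$$

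*Proof.* By (1) and Stirling's formula, $k_1(t)-k(t)=O(t^{\alpha-2})$ as $t\to\infty$. Hence $C_\alpha=\int_0^\infty|k_1-k|\,dt$ is finite. Since $(k_h-k)(t)=h^{\alpha-1}(k_1-k)(t/h)$, we obtain (2). Estimates (3) and (4) follow from $I_h^\alpha w=h^{\alpha-1}\Delta_h^{1-\alpha}y$ and $\sum_j|c_j|=2$. ∎

## 3 Conflict-Controlled System and Its Approximation

Consider the system
$$({}^CD^\alpha x)(t)=f(t,x(t),v(t))+G(x(t))u(t),\qquad x(0)=x_0,\qquad t\in[0,T].\tag{5}$$
Here $x(t)\in\mathbb R^n$. The control $u(t)\in B(r)\subset\mathbb R^m$ and the disturbance $v(t)\in Q$ are measurable, and $Q$ is compact. Throughout, we assume the following.

* The function $f$ is continuous and locally Lipschitz in $x$, uniformly in $t$ and $v$.
* The $n\times m$ matrix function $G$ is locally Lipschitz.
* There is $C_0>0$ such that $\|f(t,x,v)\|+\|G(x)\|\le C_0(1+\|x\|)$.

For each $r$, conditions $(g.1)$–$(g.4)$ of [1] then hold. The approximating system of [1] is
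$$\dot y(t)=f(t,\tilde x(t),v(t))+G(\tilde x(t))u(t),\qquad y(0)=0,\qquad \tilde x=x_0+h^{\alpha-1}\Delta_h^{1-\alpha}y=x_0+I_h^\alpha\dot y .\tag{6}$$
Both systems have unique motions [1, Sect. 6], and $\tilde x$ is the approximation of $x$.

When $f=0$, we denote by $\mathcal R(r)$ and $\mathcal R_h(r)$ the sets of all values $x(T)$ and $\tilde x(T)$, respectively. Their unions over $r>0$ are $\mathcal R(\infty)$ and $\mathcal R_h(\infty)$.

**Definition 1.** Let $S\subset\mathbb R^n$ be a linear subspace. The affine subspace $a+S$ is *invariant* if $G(a+l)e\in S$ for all $l\in S$ and $e\in\mathbb R^m$. The least such $S$ is denoted by $V(a)$.

To compute $V(a)$, put $S_0=\{0\}$ and $S_{i+1}=\operatorname{span}\{G(a+l)e: l\in S_i,\ e\in\mathbb R^m\}$. These subspaces increase, and $V(a)=S_n$. In particular,
$$V(a)=\operatorname{span}\{G(a+l)e:\ l\in V(a),\ e\in\mathbb R^m\}.\tag{7}$$

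**Definition 2.** A *convex first integral* is a convex function $\phi\in C^2(\mathbb R^n)$ such that $G(x)^\top\nabla\phi(x)=0$ for all $x$.

By Proposition 1, for such a function every motion of (5) satisfies
$$\phi(x(t))\le\phi(x_0)+\big(I^\alpha\langle\nabla\phi(x),f(\cdot,x,v)\rangle\big)(t),\tag{8}$$
whatever the size of the control.

## 4 Auxiliary System without Delays

Given points $a_0,\dots,a_N\in\mathbb R^n$, consider the system with blocks $\eta_j\in\mathbb R^n$ and piecewise constant controls $\omega_j\in\mathbb R^m$:
$$\dot\eta_j(s)=G\Big(a_j+\sum_{i=0}^jc_{j-i}\eta_i(s)\Big)\omega_j(s),\qquad\eta_j(0)=0,\qquad j=0,\dots,N.\tag{9}$$
Block $j$ will describe (6) during the $j$-th of $N+1$ time intervals spaced $h$ apart.

The *length* of a control is $\int\sum_j\|\omega_j(s)\|\,ds$. Since (9) has no drift, controls can be concatenated and reparametrized. In particular, a control of length at most $\ell$ can be placed on $[0,1]$ with $\|\omega_j(s)\|\le\ell$. The *reversal* $-\omega(1-s)$ of a control on $[0,1]$ retraces its motion backwards.

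Let $Y_j(\ell)$ be the set of $\xi$ such that blocks $0,\dots,j$ can be steered from zero to $(0,\dots,0,\xi)$ by a control of length at most $\ell$. Put
$$Z_0(\ell)=\{0\},\qquad Z_j(\ell)=\sum_{i=0}^{j-1}c_{j-i}Y_i(\ell),$$
and let $Y_j$, $Z_j$ be the unions of these sets over $\ell$. If a subspace $V$ is such that all $a_j+V$ are invariant, then all these sets lie in $V$. We write $\Phi_s[a,e]$ for the flow of the vector field $\xi\mapsto G(a+\xi)e$. It is defined for all $s\in\mathbb R$.

**Proposition 3.** *If $\xi\in Y_j(\ell')$, $b\in Z_j(\ell)$ and $\|e\|=1$, then $\Phi_s[a_j+b,e](\xi)\in Y_j(\ell'+2j\ell+|s|)$.*

*Proof.* Write $b=\sum_{i<j}c_{j-i}\xi_i$ with $\xi_i\in Y_i(\ell)$. A block with zero control stays at rest, and no block depends on blocks of higher index. Starting from $(0,\dots,0,\xi)$, we can therefore bring block $j-1$ to $\xi_{j-1}$, then block $j-2$ to $\xi_{j-2}$, and so on. Each operation returns the lower blocks to zero and leaves the higher ones unchanged. The total length is at most $j\ell$.

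Now apply $\omega_j=\pm e$ alone for time $|s|$. This moves block $j$ to $\Phi_s[a_j+b,e](\xi)$. Finally, reverse the controls used for the lower blocks. ∎

**Proposition 4.** *Let $a+V$ be invariant, $d=\dim V$ and $U\subset V$. Suppose that, for each $\xi\in V$, the vectors $G(a+b+\xi)e$ with $b\in U$, $e\in\mathbb R^m$ span $V$. Then:*

(i) *For each $\xi\in V$, there are $b_1,\dots,b_d\in U$ and unit vectors $e_1,\dots,e_d$ such that the map*
$$s\mapsto\Phi_{s_d}[a+b_d,e_d]\circ\dots\circ\Phi_{s_1}[a+b_1,e_1](\xi)$$
*takes every neighborhood of $0\in\mathbb R^d$ onto a neighborhood of $\xi$ in $V$.*

(ii) *The only nonempty subset of $V$ preserved by all the flows $\Phi_s[a+b,e]$, $b\in U$, is $V$.*

*Proof.* Choose $b_i,e_i$ so that the vectors $X_i=G(a+b_i+\xi)e_i$ form a basis of $V$. The map in (i) is continuous and equals $\xi+\sum_is_iX_i+o(\|s\|)$. Hence (i) follows from Brouwer's theorem. By (i), the orbits of the group generated by the flows are open in $V$. They partition the connected set $V$, so there is only one orbit. ∎

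**Lemma 1.** *Let $G$ be analytic, $\dim V=d$ and $V(a_j)=V$ for $j=0,\dots,d$. Then $Y_d=V$, and $Y_d(\ell)$ is a neighborhood of zero in $V$ for every $\ell>0$.*

*Proof.* We prove the following statement by induction on $j=0,\dots,d$.

$(A_j)$ For every $\ell>0$, there are analytic curves $\gamma_0,\dots,\gamma_{j-1}:\mathbb R\to V$ with $\gamma_i(0)=0$ and a nonempty open set $\Omega\subset\mathbb R^j$ such that, for all $s\in\Omega$, we have $\gamma_i(s_i)\in Y_i(\ell)$ and the vectors $\dot\gamma_i(s_i)$ are linearly independent.

Given such data, put
$$b(s)=\sum_{i<j}c_{j-i}\gamma_i(s_i),\qquad S(s)=\operatorname{span}\{\dot\gamma_i(s_i):i<j\}.$$
Then $b(\Omega)\subset Z_j(\ell)$. Since $c_1,\dots,c_j\ne0$, the differential $Db(s)$ is injective with range $S(s)$ for $s\in\Omega$.

Statement $(A_0)$ is trivial, with $b=0$ and $S(s)=\{0\}$. Let $j<d$ and $\ell>0$, and take the data of $(A_j)$ for $\ell'=\ell/(2j+1)$. Put $S=\bigcap_{s\in\Omega}S(s)$, so that $\dim S\le j<d$. We claim that
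$$G(a_j+b(s'))e\notin S\quad\text{for some }s'\in\Omega\text{ and some unit vector }e.\tag{10}$$

Suppose not, and fix $l\in S$ and $e\in\mathbb R^m$. There is a smooth vector field $\chi$ on $\Omega$ with $Db(s)\chi(s)=l$. Following its integral curve from $s\in\Omega$, we see that $b(s)+\tau l\in b(\Omega)$ for small $|\tau|$. Thus
$$G(a_j+b(s)+\tau l)e\in S$$
for small $|\tau|$, and by analyticity in $\tau$ also for $\tau=1$. The analytic function $s\mapsto G(a_j+b(s)+l)e$ on $\mathbb R^j$ therefore takes values in $S$ on $\Omega$, and hence everywhere. At $s=0$ we obtain $G(a_j+l)e\in S$. So $a_j+S$ is invariant, which contradicts $\dim V(a_j)=d$. This proves (10).

By (10), we can choose $s\in\Omega$ with $G(a_j+b(s'))e\notin S(s)$. Put
$$\gamma_j(\tau)=\Phi_\tau[a_j+b(s'),e](0).$$
This curve is analytic, $\dot\gamma_j(0)\notin S(s)$, and $\gamma_j(\tau)\in Y_j(\ell)$ for $|\tau|<\ell'$ by Proposition 3. Hence $(A_{j+1})$ holds on a small neighborhood of $(s,0)$.

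By $(A_d)$, for any $\ell>0$ the set $Z_d(\ell)$ contains a nonempty open subset $U=b(\Omega)$ of $V$. Let $\xi\in V$. A linear functional that annihilates $G(a_d+b+\xi)e$ for all $b\in U$ and all $e$ does so for all $b\in V$, by analyticity. By (7), it vanishes on $V$. Thus Proposition 4 applies. Together with Proposition 3, it shows that $Y_d=V$ and that $Y_d(2d^2\ell+\ell)$ is a neighborhood of zero. ∎

The next lemma does not need analyticity. It uses instead the identity $\sum_{j\ge1}c_j=-1$.

**Lemma 2.** *Let $a_j=a$ for all $j$. Every compact set $K\subset V(a)$ is contained in some $Y_N(\ell)$.*

*Proof.* Write $V=V(a)$. Keeping block $0$ at rest and shifting the indices gives $Y_j(\ell)\subset Y_{j+1}(\ell)$, and hence $Z_j(\ell)\subset Z_{j+1}(\ell)$. Let $Y=\bigcup_jY_j$ and $Z=\bigcup_jZ_j$, and let $F$ be the closure of $Y$. By Proposition 3, the flows $\Phi_s[a+b,e]$ with $b\in Z$ preserve $Y$.

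If $\zeta\in Y_j$, then $(c_1+\dots+c_J)\zeta\in Z_{j+J}$ for every $J$. By (1), it follows that $-F\subset\overline Z$. Continuous dependence now gives
$$\Phi_s[a-\zeta,e](\xi)\in F\qquad\text{for all }\xi,\zeta\in F.\tag{11}$$

The set $S=\{l\in V:F+\mathbb Rl\subset F\}$ is a linear subspace contained in $F$. Fix $l\in S$ and $e$, and put $\psi(s)=\Phi_s[a+l,e](0)$. For $\xi\in F$, apply (11) with $\zeta=\xi-l$:
$$\xi+\psi(s)=\Phi_s[a+l-\xi,e](\xi)\in F .$$
Iterating, we get $F+i\psi(s/i)\subset F$ for all $i\in\mathbb N$. Letting $i\to\infty$ gives $F+sG(a+l)e\subset F$ for all real $s$. Hence $a+S$ is invariant, so $S=F=V$, and $Z$ is dense in $V$.

By (7), Proposition 4 applies with $U=Z$. Part (ii) gives $Y=V$. By part (i) and Proposition 3, each point of $V$ has a neighborhood contained in some $Y_j(\ell)$. These sets increase in $j$ and $\ell$, so compactness completes the proof. ∎

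## 5 Reachable Sets of the Approximating System

**Proposition 5.** *Let $f=0$, $a_0=\dots=a_N=x_0$, $Nh<T$ and $\theta=\min\{h/2,\,T-Nh\}$. Then*
$$x_0+Y_N(\ell)\subset\mathcal R_h(h^{1-\alpha}\ell/\theta).$$

*Proof.* Let a control $\omega$ on $[0,1]$ with $\|\omega_j\|\le\ell$ steer (9) to $(0,\dots,0,\xi)$. Continue it by its reversal on $[1,2]$ and by zero afterwards. Then $\eta(s)=0$ for $s\ge2$.

Put $t_*=T-Nh-\theta\ge0$, and let $y=0$, $u=0$ on $[0,t_*)$. For $t=t_*+jh+\theta s\le T$ with $0\le s<h/\theta$, define
$$y(t)=h^{1-\alpha}\eta_j(s),\qquad u(t)=h^{1-\alpha}\theta^{-1}\omega_j(s).$$
Since $h/\theta\ge2$, the function $y$ is Lipschitz. Moreover,
$$x_0+h^{\alpha-1}(\Delta_h^{1-\alpha}y)(t)=x_0+\sum_{i=0}^jc_{j-i}\eta_i(s),$$
so (9) turns into (6). The time $T$ corresponds to $j=N$ and $s=1$. Therefore $\tilde x(T)=x_0+\xi$. ∎

**Theorem 1.** *Let $f=0$ and $E=x_0+V(x_0)$. Then $\mathcal R_h(\infty)\subset E$ for all $h>0$, and the following statements hold.*

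(a) *For every compact $K\subset E$, there are $h_*,\ell>0$ such that $K\subset\mathcal R_h(\ell h^{-\alpha})$ for all $h\in(0,h_*]$.*

(b) *If $G$ is analytic and $h\dim E<T$, then $\mathcal R_h(\infty)=E$. Moreover, for every $r>0$, the set $\mathcal R_h(r)$ is a neighborhood of $x_0$ in $E$.*

*Proof.* Since $E$ is invariant, (6) can be solved with $y(t)\in V(x_0)$. Uniqueness gives $\mathcal R_h(\infty)\subset E$.

For (a), Lemma 2 provides $N$ and $\ell$ with $K-x_0\subset Y_N(\ell/2)$. If $h\le T/(N+1)$, then $\theta=h/2$ in Proposition 5, and the required inclusion follows.

Part (b) follows from Lemma 1 and Proposition 5 with $N=\dim E$. ∎

**Remark 1.** Part (b) fails for $C^\infty$ functions. Take $n=m=1$ and $x_0=0$, and let $G$ be supported in $[-1,1]$ with $G(0)\ne0$. Then $E=\mathbb R$. Put $\eta=h^{\alpha-1}y$. If $|\eta|\le j-1$ up to time $(j-1)h$, then on $[0,jh]$ the inequality $|\eta|>j$ implies $|\tilde x|>1$, and so $\dot\eta=0$. By induction, $|\eta|\le j$ on $[0,jh]$. Thus $\mathcal R_h(\infty)$ is bounded for every $h$.

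## 6 Guidance under Disturbances

We now allow an arbitrary $f$. By a *control law* for (6) we mean a rule that determines $u(t)$ from the values of $\tilde x$ at finitely many instants not later than $t$.

Fix $\varepsilon,\rho>0$. We call the guidance problem *solvable* for $(h,r)$ if, for all $x_0,z\in B(\rho)$, some control law with values in $B(r)$ ensures
$$\|\tilde x(T)-z\|\le\varepsilon\qquad\text{for every disturbance }v(\cdot).$$

**Theorem 2.** *Suppose that $V(a)=\mathbb R^n$ for all $a\in\mathbb R^n$, and let $\varepsilon,\rho>0$.*

(a) *There are $h_*,\ell>0$ such that the guidance problem is solvable whenever $h\le h_*$ and $r\ge\ell h^{-\alpha}$.*

(b) *If $G$ is analytic, then, for every $h<T/n$, the guidance problem is solvable for all sufficiently large $r$.*

By Theorem 1, the hypothesis on $V(a)$ is also necessary for solvability for all $\varepsilon$ and $\rho$ when $f=0$.

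*Proof of (a).* While $u=0$, we have $\|\dot y\|\le L$ with $L$ independent of $h$, $v(\cdot)$ and $x_0\in B(\rho)$, by [1, Lemma 2 and Sect. 6]. By (2), we then also have $\|\tilde x\|\le R_1$ for all $h\le1$ and some constant $R_1$.

Let $(a,z)\in B(R_1)\times B(\rho)$. Apply Lemma 2 and Proposition 5 with step $1$ and a large integer horizon $N$. They give a bounded control $\omega$ for which the solution of
$$\xi(s)=a+\int_0^sk_1(s-\tau)G(\xi(\tau))\omega(\tau)\,d\tau\tag{12}$$
satisfies $\xi(N)=z$. By continuous dependence and compactness, finitely many such controls suffice to ensure $\|\xi(N)-z\|\le\varepsilon/2$ for all pairs $(a,z)$. Prefixing zero controls, we may assume that they have a common horizon $N$. Let $\ell$ be their common bound.

For $h<\min\{1,T/N\}$, use $u=0$ until $t_*=T-Nh$. Then choose the control $\omega$ corresponding to $(\tilde x(t_*),z)$ and put $u(t_*+hs)=h^{-\alpha}\omega(s)$. By (3), the contribution of $\dot y$ on $[0,t_*]$ to $\tilde x$ changes by at most $2NLh^\alpha$ on $[t_*,T]$. Therefore $\tilde\xi(s)=\tilde x(t_*+hs)$ satisfies
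$$\tilde\xi(s)=\tilde x(t_*)+O(h^\alpha)+\int_0^sk_1(s-\tau)\big(h^\alpha f+G(\tilde\xi(\tau))\omega(\tau)\big)\,d\tau ,$$
where $f$ is evaluated along the motion. Since $0<k_1\le1$, Gronwall's lemma first bounds $\tilde\xi$ uniformly. It then shows that $\tilde\xi$ differs from the solution of (12) with $a=\tilde x(t_*)$ by $O(h^\alpha)$. This proves (a).

*Proof of (b).* The points $a_j$ in (9) will now depend on the disturbance, so they are unknown when the early blocks are controlled. We therefore let the early blocks run through all the programs that may be needed.

*Step 1: the programs.* Put
$$M_1=\big(1+C_0T(1+\rho)\big)\exp(2C_0Th^{\alpha-1}),\qquad R_1=\rho+2h^{\alpha-1}M_1 .$$
Let $\eta(s;a,\omega)$ denote the motion of (9) with $N=n$ and $a=(a_0,\dots,a_n)$. By Lemma 1, continuous dependence and compactness, there are controls $\omega^1,\dots,\omega^J$ on $[0,1]$ with the following property. For each $a\in B(R_1)^{n+1}$ and $z\in B(\rho)$, some index $\lambda=\lambda(a,z)$ satisfies
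$$\|a_n+\eta_n(1;a,\omega^\lambda)-z\|\le\varepsilon/2.\tag{13}$$
For all other $a$, put $\lambda(a,z)=1$.

Define a control $\hat\omega^\lambda$ as follows. Blocks $0,\dots,n-1$ use $\omega^1$ and its reversal, then $\omega^2$ and its reversal, and so on up to $\omega^J$. Block $n$ uses $\omega^\lambda_n$ during the forward run of $\omega^\lambda$, and zero at all other times. Rescale the result to $[0,1]$. The components $\hat\omega_j^\lambda$ with $j<n$ do not depend on $\lambda$. Moreover, for every $a$,
$$\eta_j(1;a,\hat\omega^\lambda)=0\quad(j<n),\qquad\eta_n(1;a,\hat\omega^\lambda)=\eta_n(1;a,\omega^\lambda).\tag{14}$$

*Step 2: the control law.* Let $t_j=T-(n-j)h$ and $0<\theta<\min\{h,t_0\}$. Put $a_j=\tilde x(t_j-\theta)$, $\lambda=\lambda(a,z)$ and
$$u(t_j-\theta+\theta s)=h^{1-\alpha}\theta^{-1}\hat\omega_j^\lambda(s),\qquad s\in[0,1),\quad j=0,\dots,n.$$
At all other times, put $u=0$. The index $\lambda$ is first needed at time $t_n-\theta$, when all $a_j$ are known. So this is a control law.

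The integral $\int_0^T\|u\|\,dt$ is bounded independently of $\theta$. Also,
$$\|\tilde x(t)\|\le\rho+2h^{\alpha-1}\max_{i\ge0}\|y(t-ih)\|.\tag{15}$$
By Gronwall's lemma, $y$ and $\tilde x$ are bounded independently of $\theta$, $v(\cdot)$, $x_0$ and $z$. The terms $O(\theta)$ below are uniform in the same sense.

Put $\zeta_j(s)=h^{\alpha-1}\big(y(t_j-\theta+\theta s)-y(t_j-\theta)\big)$. Since $u=0$ before $t_0-\theta$, equations (6) give
$$\tilde x(t_j-\theta+\theta s)=a_j+\sum_{i=0}^jc_{j-i}\zeta_i(s)+O(\theta),$$
$$\zeta_j(s)=\int_0^sG\Big(a_j+\sum_{i=0}^jc_{j-i}\zeta_i(\tau)\Big)\hat\omega_j^\lambda(\tau)\,d\tau+O(\theta).$$
Comparison with (9) yields $\zeta(s)=\eta(s;a,\hat\omega^\lambda)+O(\theta)$. Hence, by (14),
$$\zeta_j(1)=O(\theta)\quad(j<n),\qquad\tilde x(T)=a_n+\eta_n(1;a,\omega^\lambda)+O(\theta).\tag{16}$$

*Step 3: the bound on $a_j$.* Let
$$\Theta=[0,t_n-\theta]\setminus\bigcup_{j<n}(t_j-\theta,t_j).$$
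If $t\in\Theta$ and $t-h\ge0$, then $t-h\in\Theta$. Also, $u=0$ almost everywhere on $\Theta$. By (15), the function $M(t)=\max\{\|y(\tau)\|:\tau\in\Theta,\ \tau\le t\}$ therefore satisfies
$$M(t)\le h^{1-\alpha}\sum_{j<n}\|\zeta_j(1)\|+\int_0^tC_0\big(1+\rho+2h^{\alpha-1}M(\tau)\big)\,d\tau .$$
By (16), the first term is at most $1$ for small $\theta$, and then $M\le M_1$. Since $t_j-\theta\in\Theta$, estimate (15) gives $\|a_j\|\le R_1$.

Thus (13) applies. Together with (16), it yields $\|\tilde x(T)-z\|\le\varepsilon$ once $\theta$ is small enough. For this $\theta$, the law takes values in a fixed ball. ∎

**Remark 2.** The proofs of Theorems 1(b) and 2(b) use the weights only through $c_0=1$, $c_1,\dots,c_n\ne0$ and a bound on $\sum_j|c_j|$. The same conclusions therefore hold for any difference formula with these properties.

## 7 Example 1

Let $n\ge2$, $m=1$, $x_0=0$, $Q=[-1,1]$ and
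$$G(x)=(1,x_1,\dots,x_{n-1})^\top,\qquad f=(0,v,0,\dots,0)^\top .$$
The control minimizes $x_2(T)$, and the disturbance maximizes it.

Write $G(x)=G(0)+Ax$, where $A$ is the shift matrix. If $a+S$ is invariant, then $G(a)\in S$ and $AS\subset S$. The vectors $A^iG(a)$, $i=0,\dots,n-1$, form a triangular basis, so $S=\mathbb R^n$. Thus Theorem 2(b) applies. For every $h<T/n$, the value $\Gamma_{h,r}$ of the approximating game (in the sense of [3]) tends to $-\infty$ as $r\to\infty$.

On the other hand, $\phi(x)=x_1^2/2-x_2$ is a convex first integral. For $v\equiv1$, inequality (8) gives $x_2(T)\ge T^\alpha/\Gamma(1+\alpha)$ under any control. The control $u\equiv0$ guarantees the opposite inequality for every disturbance. Hence the original game has the value $T^\alpha/\Gamma(1+\alpha)$ for every $r$. By the convergence of values proved in [3],
$$\lim_{r\to\infty}\lim_{h\to0}\Gamma_{h,r}=\frac{T^\alpha}{\Gamma(1+\alpha)},\qquad\text{whereas}\qquad\lim_{h\to0}\lim_{r\to\infty}\Gamma_{h,r}=-\infty .$$

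## 8 Critical Size of the Controls

Theorems 1(a) and 2(a) use controls of order $h^{-\alpha}$. Convex constraints are already lost at the smaller order $h^{-\alpha/2}$.

**Theorem 3.** *Let $f=0$ and $G\in C^2$. Let $\phi$ be a convex first integral with bounded sublevel sets such that, for some unit vector $e$,*
$$\kappa=\langle\nabla^2\phi(x_0)G(x_0)e,\,G(x_0)e\rangle>0 .$$
*Then $\phi\le\phi(x_0)$ on $\mathcal R(\infty)$. Moreover, there are $\nu_*,A_1,A_2>0$ such that, for all $h>0$ and $r\ge1$ with $r^2h^\alpha\le\nu_*$,*
$$A_1r^2h^\alpha\le\sup_{z\in\mathcal R_h(r)}\phi(z)-\phi(x_0)\le A_2r^2h^\alpha.\tag{17}$$
*Consequently, for $r=r(h)\ge1$, the middle term of (17) tends to zero as $h\to0$ if and only if $r^2h^\alpha\to0$.*

*Proof.* The first assertion is (8). Put $\nu=r^2h^\alpha$ and $\mu=rh^\alpha$, so that $h^\alpha\le\mu\le\nu$. Constants in $O(\cdot)$ do not depend on $h$, $r$ or the control.

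*Upper estimate.* Let $D=\{x:\phi(x)\le\phi(x_0)+1\}$. For an admissible control, put $w=G(\tilde x)u$ and $\hat x=x_0+I^\alpha w$. Consider an initial time interval on which $\tilde x\in D$. There $w=O(r)$, and (2) gives $\tilde x-\hat x=O(\mu)$. Therefore
$$\langle\nabla\phi(\hat x),w\rangle=\big\langle\nabla\phi(\hat x),(G(\tilde x)-G(\hat x))u\big\rangle=O(r\mu)=O(\nu).$$
Proposition 1 gives $\phi(\hat x)\le\phi(x_0)+O(\nu)$. Hence $\phi(\tilde x)\le\phi(x_0)+A_2\nu$ for a suitable $A_2$. If $A_2\nu_*<1$, then $\tilde x$ never reaches the boundary of $D$, and the estimate holds on $[0,T]$.

*Lower estimate.* Put $g(x)=G(x)e$, $g_0=g(x_0)$ and $g_1=Dg(x_0)g_0$. Differentiating the identity $\langle\nabla\phi,g\rangle=0$ along $g$, we obtain
$$\langle\nabla\phi(x_0),g_0\rangle=0,\qquad\langle\nabla\phi(x_0),g_1\rangle=-\kappa.\tag{18}$$

Let $\varpi=3\pi/2$, $\psi(t)=\cos(\varpi t/h)$ and $u=r\psi e$. The period of $\psi$ is $p=4h/3$. We have $(I_h^\alpha\psi)(t)=h^\alpha\Psi(t/h)$, where
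$$\Psi(s)=\operatorname{Re}\Big(\exp(\mathrm i\varpi s)\int_0^sk_1(\tau)\exp(-\mathrm i\varpi\tau)\,d\tau\Big).$$
Since $\exp(-\mathrm i\varpi)=\mathrm i$ and $k_1(s)\to0$, the last integral equals
$$\frac1{\mathrm i\varpi}\Big(\sum_{j\le s}c_j\mathrm i^j-k_1(s)\exp(-\mathrm i\varpi s)\Big)\longrightarrow\frac{(1-\mathrm i)^{1-\alpha}}{\mathrm i\varpi}\qquad(s\to\infty).$$
So $\Psi$ is bounded. The mean value $\beta_j$ of $\Psi(t/h)\psi(t)$ over $[jp,(j+1)p]$ does not depend on $h$, and
$$\lim_{j\to\infty}\beta_j=\frac12\operatorname{Re}\frac{(1-\mathrm i)^{1-\alpha}}{\mathrm i\varpi}=-\beta,\qquad\beta=\frac{2^{(1-\alpha)/2}}{3\pi}\sin\frac{(1-\alpha)\pi}4>0.\tag{19}$$

For a bounded function $w$, let $\bar w$ equal the mean value of $w$ on each complete period $[jp,(j+1)p]\subset[0,T]$, and zero on the remaining interval. By (4),
$$\|I_h^\alpha(w-\bar w)\|_\infty\le8h^\alpha\|w\|_\infty.\tag{20}$$

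Now take $w=r\psi g(\tilde x)$, so that $\tilde x=x_0+I_h^\alpha w$. By the upper estimate, $\tilde x\in D$ and $w=O(r)$. By (3), $\tilde x$ varies by $O(\mu)$ over a period. Since $\psi$ has zero mean, $\bar w=O(r\mu)=O(\nu)$. Estimates (2) and (20) then give $\tilde x-x_0=O(\nu)$. Thus
$$w=r\psi g_0+w_1,\qquad w_1=O(r\nu),\qquad\bar w_1=\bar w .$$

Applying (3) to $w_1$, we find, for $t\in[jp,(j+1)p]$,
$$\tilde x(t)-\tilde x(jp)=\mu\big(\Psi(t/h)-\Psi(jp/h)\big)g_0+O(\mu\nu).$$
Since $Dg=Dg(x_0)+O(\nu)$ on the segment between these two points,
$$g(\tilde x(t))-g(\tilde x(jp))=\mu\big(\Psi(t/h)-\Psi(jp/h)\big)g_1+O(\mu\nu).$$
Multiplying by $r\psi(t)$ and averaging, we obtain $\bar w=\nu\beta_jg_1+O(\nu^2)$ on the $j$-th complete period.

Let $\nu\to0$, which forces $h\to0$. By (19), the bounded functions $\bar w/\nu$ converge to $-\beta g_1$ pointwise on $(0,T)$. Using (2), dominated convergence, and (20) for $w_1$, we get
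$$\begin{aligned}\tilde x(T)-x_0&=\mu\Psi(T/h)g_0+\big(I_h^\alpha(w_1-\bar w_1)\big)(T)+(I_h^\alpha\bar w)(T)\\&=\mu\Psi(T/h)g_0-\frac{\nu\beta T^\alpha}{\Gamma(1+\alpha)}\,g_1+o(\nu).\end{aligned}$$
By convexity and (18),
$$\phi(\tilde x(T))-\phi(x_0)\ge\langle\nabla\phi(x_0),\tilde x(T)-x_0\rangle=\frac{\beta\kappa T^\alpha}{\Gamma(1+\alpha)}\,\nu+o(\nu).$$
This proves (17), after decreasing $\nu_*$ if necessary.

Finally, suppose that $r^2h^\alpha\ge\nu_0>0$ along a sequence $h\to0$. Apply (17) to the radius $r'\le r$ defined by $(r')^2h^\alpha=\min\{\nu_0,\nu_*\}$, which is at least $1$ for small $h$. Since $\mathcal R_h(r')\subset\mathcal R_h(r)$, the middle term of (17) stays bounded away from zero. ∎

No control in (5), of any size, can follow the motion just constructed more closely than a constant multiple of $r^2h^\alpha$. In particular, the choice of $h$ in the mutual aiming theorem of [1] cannot be made uniform in the control set.

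## 9 Example 2

Consider the rotation of the plane:
$$n=2,\qquad m=1,\qquad f=0,\qquad G(x)=(-x_2,x_1)^\top,\qquad x_0=(1,0).$$
Here $V(x_0)=\mathbb R^2$, and $\phi(x)=\|x\|^2$ satisfies the assumptions of Theorem 3.

The Caputo system stays in the unit disc, and $x_0$ lies on the boundary of this disc. For $h\ge T$, system (6) is an ordinary differential equation and stays on the unit circle. For every $h<T/2$, Theorem 1 shows that it reaches the whole plane. It also reaches a neighborhood of $x_0$ with arbitrarily small controls.

For $r\ge1$ and small $r^2h^\alpha$, the Hausdorff distance between $\mathcal R(r)$ and $\mathcal R_h(r)$ has exact order $r^2h^\alpha$. The lower bound follows from (17). For the upper bound, use the same control in (5) and (6), define $\hat x$ as in the proof of Theorem 3, and put $s=x-\hat x$. Since $G$ is linear and $\langle s,G(s)\rangle=0$, Proposition 1 gives
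$$\|s(t)\|^2\le2\big(I^\alpha\langle s,G(\hat x-\tilde x)u\rangle\big)(t)\le\|s\|_\infty\,O(r^2h^\alpha).$$
Hence $\|x-\tilde x\|_\infty\le\|s\|_\infty+\|\hat x-\tilde x\|_\infty=O(r^2h^\alpha)$.

## 10 Conclusion

For driftless analytic systems, the reachable set of the G.-L. approximation under controls of arbitrary size is an explicitly computable affine subspace once the horizon exceeds $n$ steps. When no proper affine subspace is invariant, sufficiently large controls also overcome any drift and disturbance allowed in Sect. 3. Controllability of the approximating system, even local controllability for all small $h$, therefore does not imply controllability of the Caputo system. Under the assumptions of Theorem 3, the convex constraint is preserved in the limit exactly when $r^2h^\alpha\to0$. We have not determined the least number of steps needed in Theorem 1(b) or the sharp constants in (17).

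## References

[1] M. I. Gomoyunov, Approximation of fractional order conflict-controlled systems, arXiv:1805.10838 (2018).

[2] M. I. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems, *Fract. Calc. Appl. Anal.* **21** (5), 1238–1261 (2018); arXiv:1710.07003.

[3] M. I. Gomoyunov, Solution to a zero-sum differential game with fractional dynamics via approximations, *Dyn. Games Appl.* **10**, 417–443 (2020); arXiv:1902.02951.

[4] C. Califano, S. Li, C. H. Moog, Controllability of driftless nonlinear time-delay systems, *Systems Control Lett.* **62**, 294–301 (2013).

[5] C. Califano, C. H. Moog, Accessibility of nonlinear time-delay systems, *IEEE Trans. Automat. Control* **62** (3), 1254–1268 (2017).

[6] C. Califano, C. H. Moog, T-accessibility for a class of nonlinear time-delay systems, *Proc. 2018 American Control Conference*, 3310–3315 (2018).

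[7] J. K. Hale, S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, New York, 1993.

[8] A. J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* **12**, 43–52 (1974).

[9] J. Kurzweil, J. Jarník, Limit processes in ordinary differential equations, *Z. Angew. Math. Phys.* **38**, 241–256 (1987).

[10] S. G. Samko, A. A. Kilbas, O. I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, 1993.
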